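\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{asm}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathcal L}
\newcommand{\F}{\mathcal F}
\newcommand{\e}{\varepsilon}
\newcommand{\wt}{\widetilde}

\begin{document}

\title[The value of a small seeding capacity]{The value of a small seeding capacity in harvested stochastic populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A hatchery can only release individuals at a limited rate. How much is a small hatchery worth? We study this for one species that is harvested at an unbounded rate and seeded at a rate of at most $\lambda$, with constant prices. The species lives in a stochastic Lotka--Volterra community with independent noises. It competes weakly with any number of unmanaged species, which do not interact with each other.

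The moment Lyapunov exponent of the rare species is explicit, and it equals the discount rate $\delta$ at two points $\theta_-<0<\theta_+$. Set $\kappa=\theta_+-\theta_-$. When $\theta_+<1$ we prove that, as $\lambda\to0$, the hatchery adds $\lambda^{\min(1,\kappa)+o(1)}$ to the value of an existing stock and $\lambda^{\theta_++o(1)}$ to the value of an extinct one. Hence if $\kappa<1$ the marginal value of seeding capacity is infinite, however costly the seeding and however large the stock. For an existing stock it is finite if $\kappa>1$ and $\theta_+\ne1$. For a single logistic species with growth rate $b$ and noise intensity $\sigma$, the marginal value for an existing stock is infinite exactly when $\sigma^2(b-2\delta)\ge b^2$. In that range we find the exact asymptotics, including the constant.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A population that is safe today can be driven to a very low density by a run of bad years. The ability to seed it is therefore a form of insurance. A manager has to decide how much of this insurance to buy, that is, how large a hatchery to build. The first thing to know is the return on the first unit of capacity.

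Without seeding, the discounted harvesting of a stochastic logistic population was solved by \cite{LO97} and \cite{AS98}. Seeding at unbounded rates was added by \cite{HTPY}. \cite{HT} introduced a maximal seeding rate $\lambda$, proved that Markov chain approximations converge, and plotted the optimal thresholds of a logistic species as functions of $\lambda$. They also ran experiments in which only one of two competitors is managed. Regime switching and seasonality were treated by \cite{TBY} and \cite{HTU}. The theorems of these papers are for a fixed capacity. We are not aware of earlier results on how the value $V_\lambda$ behaves as $\lambda\to0$.

One might expect $V_\lambda-V_0$ to be at most proportional to $\lambda$, since the total discounted number of released individuals is at most $\lambda/\delta$. We show that this can fail, even for a species that persists on its own. The heuristic reason is as follows. A weak hatchery matters most when the stock has fallen to a size of order $\lambda$. The discounted probability of such a crash is a power $\lambda^{-\theta_-}$, and a stock of that size is worth another power $\lambda^{\theta_+}$. The product $\lambda^{\theta_+-\theta_-}$ can be much larger than $\lambda$.

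Our results are these.
\begin{enumerate}
\item For one managed species with weak, mutually non-interacting competitors and with $\theta_+<1$, we determine the exponent of $V_\lambda-V_0$ (Theorem \ref{t:main}). It does not depend on the price, the seeding cost or the size of the existing stock.
\item For a single logistic species we characterize when the marginal value of capacity is infinite, and give exact asymptotics in that case (Theorem \ref{t:one}).
\item We show by example that adding a competitor can turn a finite marginal value into an infinite one.
\end{enumerate}

With competitors the drift is not concave and the optimal strategy is not known. Our proofs use neither that strategy nor the Hamilton--Jacobi--Bellman equation, whose validity in this setting was left open by \cite{HT}. Instead we improve arbitrary strategies directly, and we follow the descendants of the seeded individuals.

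Several ideas come from elsewhere. The closest phenomenon is the singularity found by \cite{DH} for Lyapunov exponents of random matrix products. \cite{CGG} analyze its diffusion version, where a fractional power, a ratio of Gamma functions and a critical logarithm appear as they do in Theorem \ref{t:one}. There is no control or discounting in those works. In ecology, \cite{HBG} showed that fluctuations amplify the effect of immigration on sink populations. Moment Lyapunov exponents, and their use in estimating deep excursions, go back to \cite{Ar} and \cite{BS}. The condition $\theta_+<1$ is a version of the comparison of growth with discounting in \cite{Cl}. We bound marginal values by carrying an extra amount of stock until a stopping time, in the spirit of \cite{KS}, and we use Lyapunov functions of product form, as in \cite{HN}.

Section \ref{s:model} contains the model and the theorems, and Section \ref{s:ex} contains examples. The proofs are in the appendices.

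\section{Model and Results}\label{s:model}

Let $w=(w_1,\dots,w_d)$ be a standard Brownian motion with respect to a filtration $(\F_t)$ that satisfies the usual conditions. Species $1$ is managed. The index $j$ always runs over the competitors $2,\dots,d$, and $d=1$ is allowed. The dynamics are
\begin{equation}\label{e:dyn}
\begin{aligned}
dX_1&=X_1\Big(b_1-a_{11}X_1-\sum_j a_{1j}X_j\Big)dt+\sigma_1X_1\,dw_1+C\,dt-dY,\\
dX_j&=X_j\big(b_j-a_{j1}X_1-a_{jj}X_j\big)dt+\sigma_jX_j\,dw_j,
\end{aligned}
\end{equation}
with $X(0-)=x$, where $x_1\ge0$ and $x_j>0$.

\medskip\noindent\textbf{Notation.} We write $y=(x_2,\dots,x_d)$ and $y(t)=(X_2(t),\dots,X_d(t))$, and $|\cdot|$ is the $\ell^1$ norm. The generator of the uncontrolled system is $\LL$. Set
$$r_i=b_i-\frac{\sigma_i^2}{2},\qquad q_i(p)=r_ip+\frac{\sigma_i^2p^2}{2},\qquad \alpha_j=\frac{a_{1j}}{a_{jj}}.$$

\medskip\noindent\textbf{Control strategy.} A pair $(Y,C)$ is admissible if $Y$ is adapted, right continuous and nondecreasing with $Y(0-)=0$, $C$ is progressively measurable with values in $[0,\lambda]$, and $X_1\ge0$ at all times. Given a price $f>0$, a seeding cost $g>f$ and a discount rate $\delta>0$, the value function is
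$$V_\lambda(x)=\sup_{(Y,C)}J(x,Y,C),\qquad J(x,Y,C)=\E\int_{[0,\infty)}e^{-\delta t}\big(f\,dY(t)-gC(t)\,dt\big).$$
This is the problem of \citet[Section 2.1]{HT}, with the controls restricted to species $1$.

\begin{asm}\label{a:1}
Throughout, $\sigma_i>0$, $a_{ii}>0$, $a_{1j}>0$, $a_{j1}\ge0$, and competition is weak in the sense that
$$\widehat a:=a_{11}-\sum_j\alpha_ja_{j1}>0.$$
\end{asm}
For $d=2$ the last condition is $a_{11}a_{22}>a_{12}a_{21}$. We make no assumption on the signs of the $r_i$.

\subsection{A species with competitors}

Let $\zeta_j(p)=\min\{\alpha_jp,\ r_j^+/\sigma_j^2\}$ and define
\begin{equation}\label{e:Lam}
\Lambda(p)=\begin{cases}q_1(p)+\sum_j q_j(-\zeta_j(p)),&p\ge0,\\[2pt] q_1(p)+\sum_j q_j(-\alpha_jp)^+,&p\le0.\end{cases}
\end{equation}
Maximizing in each coordinate separately shows that
\begin{equation}\label{e:var}
\Lambda(p)=\max_{u\in\mathbb R^d}\{p\gamma(u)-I(u)\},
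\end{equation}
where
$$\gamma(u)=r_1+\sigma_1^2u_1-\sum_j\alpha_j(r_j+\sigma_j^2u_j)^+,\qquad I(u)=\frac12\sum_{i=1}^d\sigma_i^2u_i^2.$$
Here $\gamma(u)$ is the invasion rate of species $1$ when each $w_i$ has drift $\sigma_iu_i$, and $I(u)$ is the large deviation cost of these drifts. Thus \eqref{e:var} is the variational form of the moment Lyapunov exponent of the rare species. We take \eqref{e:Lam} as the definition.

The function $\Lambda$ is convex, vanishes at $0$, and tends to infinity at $\pm\infty$. So the equation $\Lambda(p)=\delta$ has exactly two roots $\theta_-<0<\theta_+$. Put
$$\kappa=\theta_+-\theta_-.$$
Note that $\theta_+<1$ if and only if $\Lambda(1)>\delta$.

\begin{thm}\label{t:main}
Suppose Assumption \ref{a:1} holds.
\begin{itemize}
\item[(a)] If $\theta_+>1$, then $0\le V_\lambda(x)-V_0(x)=O(\lambda)$ as $\lambda\downarrow0$.
\item[(b)] If $\theta_+<1$ and $x_1>0$, then
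$$\lim_{\lambda\downarrow0}\frac{\log\big(V_\lambda(x)-V_0(x)\big)}{\log\lambda}=\min\{1,\kappa\}.$$
If in addition $\kappa>1$, then $(V_\lambda(x)-V_0(x))/\lambda$ stays between two positive constants for small $\lambda$.
\item[(c)] If $\theta_+<1$ and $x_1=0$, then $V_0(x)=0$ and $\log V_\lambda(x)/\log\lambda\to\theta_+$.
\end{itemize}
\end{thm}

Since $\kappa<1$ forces $\theta_+<1$, we see that $(V_\lambda(x)-V_0(x))/\lambda\to\infty$ whenever $\kappa<1$. The number $\kappa$ does not involve $f$, $g$, $a_{11}$, $a_{j1}$ or $x$.

\begin{rem}\label{r:quad}
Let $r=r_1-\sum_j\alpha_jr_j$ and $v=\sigma_1^2+\sum_j\alpha_j^2\sigma_j^2$, and let $\theta$ be the positive root of $rp+vp^2/2=\delta$. Suppose the competitors persist strongly enough that $r_j\ge\theta\alpha_j\sigma_j^2$ for all $j$. Then $\Lambda(p)=rp+vp^2/2$ for $p\le\theta$, and
$$\kappa=\frac{2}{v}\sqrt{r^2+2\delta v}.$$
In this case $r$ is the usual invasion rate, and $v$ adds the noise passed on by the competitors to the species' own noise.
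\end{rem}

\subsection{A single species}

Let $d=1$, write $b,a,\sigma$ for $b_1,a_{11},\sigma_1$, and set $\beta=2/\sigma^2$. Then
$$\theta_++\theta_-=1-\beta b,\qquad \theta_+\theta_-=-\beta\delta,\qquad \kappa=\sqrt{(\beta b-1)^2+4\beta\delta}.$$
If $b\le\delta$, It\^o's formula gives $V_\lambda(x)=fx$ for every $\lambda$. If $b>\delta$, then $\theta_+<1$, and we put
$$\psi_0(x)=x^{\theta_+}\,{}_1F_1(\theta_+;1+\kappa;\beta ax),\qquad \mathfrak s(x)=x^{-\beta b}e^{\beta ax}.$$
The function $\psi_0'$ has a unique minimizer $L$. This is the optimal harvesting threshold without seeding \citep{AS98}: one has $V_0=f\psi_0/\psi_0'(L)$ on $[0,L]$, and $V_0'=f$ above $L$.

\begin{thm}\label{t:one}
Let $d=1$ and $x>0$. Then $(V_\lambda(x)-V_0(x))/\lambda$ tends to infinity as $\lambda\downarrow0$ if
\begin{equation}\label{e:crit}
\sigma^2(b-2\delta)\ge b^2,
\end{equation}
and stays bounded otherwise. Condition \eqref{e:crit} is equivalent to $\kappa\le1$. When it holds,
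\begin{equation}\label{e:exact}
V_\lambda(x)-V_0(x)\sim\omega(\lambda)\,V_0(x\wedge L)\left(\int_{x\wedge L}^L\frac{\mathfrak s(z)}{\psi_0(z)^2}\,dz+\frac{\mathfrak s(L)}{\psi_0(L)\psi_0'(L)}\right),
\end{equation}
where
$$\omega(\lambda)=\begin{cases}\dfrac{\theta_+\Gamma(-\theta_-)\Gamma(1-\kappa)}{\Gamma(1-\theta_+)\Gamma(\kappa)}\,(\beta\lambda)^\kappa,&\kappa<1,\\[10pt] \theta_+\beta\lambda\log(1/\lambda),&\kappa=1.\end{cases}$$
Moreover, for all $b>\delta$ and $\sigma>0$,
$$V_\lambda(0)\sim\frac{f}{\psi_0'(L)}\,\frac{\Gamma(-\theta_-)}{\Gamma(\kappa)}\,(\beta\lambda)^{\theta_+}.$$
\end{thm}

\begin{rem}
We do not treat bounded harvesting rates, strong competition, correlated noises, predation, or competitors that interact with each other. For $d\ge2$ we obtain the exponent but not the constant. We also do not decide whether the marginal value is finite in the borderline cases $\kappa=1$ and $\theta_+=1$ when $d\ge2$.
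\end{rem}

\section{Examples}\label{s:ex}

\subsection{Single species system}
\cite{HT} use $b=3$, $a=2$, $\sigma=2$ and $\delta=0.05$. This species persists without help. Nevertheless $\kappa=\sqrt{0.35}\approx0.59$ and $\theta_+\approx0.046$. A small hatchery adds about a constant times $\lambda^{0.59}$ to an existing stock, and a constant times $\lambda^{0.046}$ to an empty habitat.

\smallskip
\emph{\textbf{Biological interpretation:} If capacity has a cost proportional to $\lambda$ and \eqref{e:crit} holds, then building some capacity is better than building none, at any unit cost. When $b>2\delta$ this is the case for all sufficiently strong noise. In the computations of \cite{HT} with a bounded harvesting rate, seeding disappeared under strong noise. With an unbounded harvesting rate this cannot happen: if $b>\delta$, seeding strictly increases the value for every $\sigma$ and every $g$.}

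\subsection{Two-species ecosystems}
The competition example of \cite{HT} has $b_1=3$, $b_2=2$, $a_{11}=a_{21}=a_{22}=2$, $a_{12}=1.5$, $\sigma_1=3$, $\sigma_2=4$ and $\delta=0.05$. We manage species $1$ only, with unbounded harvesting. Here $\widehat a=0.5$, $r_2<0$, and $\Lambda=q_1$ on $[-1,\infty)$. Hence $\theta_+\approx0.36$ and $\kappa=2\sqrt{3.15}/9\approx0.39$.

Next take $b_1=1.5$, $b_2=2$, $a_{11}=a_{22}=1$, $a_{12}=a_{21}=0.5$, $\sigma_1=\sigma_2=1$ and $\delta=0.05$. Each species can invade the other. On its own, species $1$ has $\kappa=2\sqrt{1.1}>1$. With the competitor, Remark \ref{r:quad} applies with $r=0.25$ and $v=1.25$, and gives $\kappa\approx0.69$.

\smallskip
\emph{\textbf{Biological interpretation:} In the last example the competitor lowers the invasion rate and raises the effective variance, so deep crashes become more likely. The value of a small hatchery changes from order $\lambda$ to roughly $\lambda^{0.69}$. A single-species assessment would underestimate it by an unbounded factor.}

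\appendix

\section{Properties of the controlled system}

We take $\lambda\le1$. The letters $c$ and $K$ denote positive constants that may change from line to line. They may depend on the coefficients, the initial state and fixed exponents, but never on $\lambda$ or on the strategy.

For $k\ge1$ the function $U=(1+|x|)^k$ is decreased by harvesting and satisfies $\LL U+\partial_1U\le K-U$. Also, the drift of $X_1$ is bounded above. By It\^o's formula, for all times $t$ and stopping times $\tau$,
\begin{equation}\label{e:mom}
\begin{gathered}
\E(1+|X(t)|)^k\le K,\qquad \E\, e^{-\delta\tau}(1+|X(\tau)|)^k\le K,\\
\E\int_{(\tau,\infty)}e^{-\delta t}dY\le K\,\E\, e^{-\delta\tau}(1+X_1(\tau)).
\end{gathered}
\end{equation}
Here quantities containing $e^{-\delta\tau}$ are zero on $\{\tau=\infty\}$.

Let $M_i(s,t)=\exp\{r_i(t-s)+\sigma_i(w_i(t)-w_i(s))\}$, and set
\begin{align*}
\Pi(s,t)&=M_1(s,t)\exp\Big(-\sum_ja_{1j}\int_s^tX_j\Big),\\
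G_y(s,t)&=M_1(s,t)\prod_j\Big(1+a_{jj}y_j\int_s^tM_j(s,u)\,du\Big)^{-\alpha_j}.
\end{align*}
Write $\mathbf 1=(1,\dots,1)$ and $G(t)=G_{\mathbf 1}(0,t)$. The function $G_y$ decreases in $y$, and
$$\prod_j(1\vee y_j)^{-\alpha_j}\le G_y/G_{\mathbf 1}\le\prod_j(1\wedge y_j)^{-\alpha_j}.$$
Variation of constants gives
\begin{equation}\label{e:X1}
X_1(t)\le X_1(s)\,\Pi(s,t)\,e^{-a_{11}\int_s^tX_1}+\int_s^tM_1(u,t)C(u)\,du.
\end{equation}
Solving the equation for $X_j$ gives
$$\exp\Big(a_{jj}\int_s^tX_j\Big)=1+a_{jj}X_j(s)\int_s^tM_j(s,u)\,e^{-a_{j1}\int_s^uX_1}\,du,$$
from which
\begin{gather}
X_j(t)\le M_j(s,t)\min\Big\{X_j(s),\ \Big(a_{jj}\int_s^tM_j(s,u)\,du\Big)^{-1}\Big\},\label{e:Xj}\\
G_{y(s)}(s,t)\le\Pi(s,t)\le G_{y(s)}(s,t)\,e^{(a_{11}-\widehat a)\int_s^tX_1}.\label{e:Pi}
\end{gather}
In particular,
\begin{equation}\label{e:noseed}
X_1(t)\le Kx_1G(t)\quad\text{for every strategy with }C\equiv0.
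\end{equation}

\begin{lem}\label{l:comp}
Let $X$ correspond to an admissible $(Y,C)$. Let $\wt X$ solve \eqref{e:dyn} after time $s$ with controls $C\le\wt C\le\lambda$ and $0\le d\wt Y\le dY$. Suppose that $\wt X_1\ge X_1$ and $0<\wt X_j\le X_j$ at time $s$. Then these inequalities hold at all later times, and $D=\wt X_1-X_1$ satisfies
$$D(t)\ge D(s)H(s,t)+\int_{(s,t]}H(u,t)\big[(\wt C-C)\,du+d(Y-\wt Y)\big].$$
Here $H(u,t)=\wt\Pi(u,t)\exp(-2a_{11}\int_u^t\wt X_1)$, and $\wt\Pi$ is $\Pi$ computed from $\wt X$.
\end{lem}

\begin{proof}
With $D_j=X_j-\wt X_j$ we have
\begin{align*}
dD&=D\Big(b_1-a_{11}(X_1+\wt X_1)-\sum_ja_{1j}\wt X_j\Big)dt+X_1\sum_ja_{1j}D_j\,dt+\sigma_1D\,dw_1\\
&\qquad+(\wt C-C)\,dt+d(Y-\wt Y),\\
dD_j&=D_j\big(b_j-a_{j1}X_1-a_{jj}(X_j+\wt X_j)\big)dt+a_{j1}\wt X_jD\,dt+\sigma_jD_j\,dw_j.
\end{align*}
After division by $M_1$ and $M_j$, this is a pathwise linear system. Its off-diagonal coefficients, forcing and initial data are nonnegative. Hence $D,D_j\ge0$, and \eqref{e:X1} rules out explosion. To get the bound, drop the terms $D_j$ from the first equation and use $X_1\le\wt X_1$.
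\end{proof}

By the lemma, at any stopping time we may harvest the surplus $D$ and follow $(Y,C)$ from then on. The resulting strategy is admissible. We call this \emph{collecting the surplus}.

\begin{lem}\label{l:ld}
Let $\eta>0$. For all large $R$ there are deterministic times $T_\pm\in[1,K\log R]$ such that
$$e^{-\delta T_+}\PP\big(G(T_+)\ge R\big)\ge R^{-\theta_+-\eta},\qquad e^{-\delta T_-}\PP\big(G(T_-)\le1/R\big)\ge R^{\theta_--\eta}.$$
If $\theta_+<1$, then $e^{-\delta t}\E G(t)\ge e^{ct}$ for all large $t$.
\end{lem}

\begin{proof}
Let $\mathbb Q$ be the law under which each $w_i$ has drift $\sigma_iu_i$. Then, $\mathbb Q$-almost surely, $t^{-1}\log G(t)\to\gamma(u)$, and $t^{-1}$ times the log-density of $\PP$ with respect to $\mathbb Q$ on $[0,t]$ tends to $-I(u)$. So for every $\e>0$ and all large $t$,
$$\PP\big(|\log G(t)-\gamma(u)t|\le\e t\big)\ge e^{-(I(u)+\e)t}.$$
Let $u$ attain the maximum in \eqref{e:var} for $p=\theta_\pm$. Then $\theta_\pm\gamma(u)=\delta+I(u)>0$, and we take $T_\pm=\log R/(|\gamma(u)|-\e)$ with $\e$ small. For the last claim use the maximizer for $p=1$ and the inequality $\Lambda(1)>\delta$.
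\end{proof}

The next lemma says that an extra individual is very valuable when the species is rare, whichever strategy is being followed.

\begin{lem}\label{l:marg}
Suppose $\theta_+<1$ and let $m_0\ge1$. There are a function $\ell(y)=c_0(1+|y|)^{-N}$, with $c_0,N>0$, and a measurable integer-valued function $t_0(y)\ge1$ with the following property. In Lemma \ref{l:comp}, let $s$ be deterministic and let $(\wt Y,\wt C)$ have the same increments and rate as $(Y,C)$ after $s$. Let $y$ be $\F_s$-measurable with $y_j\ge\wt X_j(s)$. Then
$$\E\big[e^{-\delta t_0(y)}D(s+t_0(y))\,\big|\,\F_s\big]\ge m_0D(s)\quad\text{on }\{\wt X_1(s)\vee\lambda\le\ell(y)\}.$$
\end{lem}

\begin{proof}
By Lemma \ref{l:comp}, \eqref{e:Pi} and the inequality $e^{-z}\ge1-z$,
$$D(s+t)\ge D(s)\Big[G_y(s,s+t)-2a_{11}M_1(s,s+t)\int_s^{s+t}\wt X_1\Big].$$
By \eqref{e:X1}, on the stated event the subtracted term has conditional expectation at most $\ell(y)e^{Kt}$ for $t\ge1$. By Lemma \ref{l:ld} we can choose an integer $1\le t_0(y)\le K(1+\log(1+|y|))$ with $e^{-\delta t_0}\E G_y(0,t_0)\ge m_0+1$. Now choose $c_0$ and $N$ so that $\ell(y)e^{Kt_0(y)}\le1$.
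\end{proof}

Call a strategy \emph{discrete} if, for some $n$, it harvests only at the times $t_k=k/n$. When $\theta_+<1$, let $\ell$ be given by Lemma \ref{l:marg} with $m_0=1$. Call a discrete strategy \emph{prudent} if $X_1(t_k)\ge\ell(y(t_k))$ whenever the harvest at $t_k$ is positive and $\lambda\le\ell(y(t_k))$.

\begin{lem}\label{l:red}
The value $V_\lambda(x)$ is the supremum of $J$ over discrete strategies. If $\theta_+<1$, it is the supremum over prudent strategies.
\end{lem}

\begin{proof}
Given $(Y,C)$, keep $C$ and at each $t_k$ harvest down to the level $X_1(t_k)$ of the original process. By Lemma \ref{l:comp} this is admissible, and the harvest at $t_{k+1}$ is at least $\int_{(t_k,t_{k+1}]}H(u,t_{k+1})\,dY(u)$. By \eqref{e:X1} and \eqref{e:Xj}, the new process is bounded by a continuous process that does not depend on $n$. So the weights $H$ tend to $1$ as $n\to\infty$, and Fatou's lemma gives the first claim.

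Now take a discrete strategy and modify it successively for $k=0,1,\dots$, as follows. Put $y=y(t_k)$. If $\lambda\le\ell(y)$, reduce the harvest at $t_k$ by
$$\big(\min\{X_1(t_k-),\ell(y)\}-X_1(t_k)\big)^+,$$
and collect the surplus at $t_k+t_0(y)$. The new strategy is discrete, is unchanged before $t_k$, and satisfies the prudence condition at $t_k$. By Lemma \ref{l:marg}, $J$ has not decreased. The modifications stabilize on bounded time intervals, and the limit is prudent. By \eqref{e:mom}, the contribution to $J$ after time $t_k$ is $O(e^{-\delta t_k})$, uniformly over strategies. So the limit performs at least as well as the original.
\end{proof}

\section{The upper bound}

\begin{prop}\label{p:up}
Let $0<p<\theta_+$ and $0\le m<-\theta_-$, with $\nu:=p+m\le1$. If $m>0$, assume also that $\theta_+<1$ and $x_1>0$. Then $V_\lambda(x)-V_0(x)\le K\lambda^\nu$ for all small $\lambda$.
\end{prop}

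\begin{proof}
Fix a discrete strategy, and take it to be prudent if $m>0$. If $m=0$, set $N=0$. Let $\tau=\inf\{t:|y(t)|\ge\lambda^{-\e}\}$, where $\e>0$ is chosen below.

\smallskip\noindent\emph{Step 1: three Lyapunov functions.}
Let $\LL_j$ be the generator of species $j$ on its own, so that $\LL_jz^k=(q_j(k)-ka_{jj}z)z^k$. Consider a product $U=\chi(x_1)\prod_j\chi_j(x_j)$, and put $\pi_1=x_1\chi'/\chi$ and $\pi_j=x_j\chi_j'/\chi_j$. Then
\begin{equation}\label{e:prod}
\frac{\LL U}{U}=q_1(\pi_1)+\frac{\sigma_1^2}{2}x_1\pi_1'-\Big(a_{11}\pi_1+\sum_ja_{j1}\pi_j\Big)x_1+\sum_j\Big(\frac{\LL_j\chi_j}{\chi_j}-\pi_1a_{1j}x_j\Big).
\end{equation}
Write $\zeta_j=\zeta_j(p)$ and $\phi=\prod_jx_j^{-\zeta_j}$. Note that $0\le\zeta_j\le p\alpha_j$ and $q_j(-\zeta_j)\le0$.

(i) Let $\Xi=(x_1+\lambda)^{p-1}\phi$ and $\Phi=x_1\Xi$. For $\Phi$ we have $\pi_1=p+(1-p)\lambda/(x_1+\lambda)$, which is nonincreasing and lies in $[p,1]$. Since $\zeta_j\le\pi_1\alpha_j$ and $\widehat a>0$, the terms of \eqref{e:prod} that are proportional to $x_1$ or $x_j$ are nonpositive. So $\LL\Phi/\Phi\le\Lambda(p)+K\lambda/(x_1+\lambda)$. As $\Lambda(p)<\delta$,
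\begin{equation}\label{e:Phi}
(\LL-\delta)\Phi\le-c\Phi+K\lambda\Xi,\qquad 0\le\partial_1\Phi\le\Xi,\qquad \lambda\Xi\le\lambda^\nu x_1^{-m}\phi.
\end{equation}
Also, $x_1\le K\Phi$ and $x_1\phi\le K\Phi$ on bounded sets.

(ii) Put $u_j=m\alpha_j$, choose $n\ge1$ with $n>\max_ju_j$, and let
$$\varphi_j(z)=z^{u_j}+\e_0(z^{-\zeta_j}+z^n).$$
For $\eta>0$ consider the operator $\LL_j+u_ja_{jj}z-q_j(u_j)^+-\eta$. It maps $z^{u_j}$ to a function that is at most $-\eta z^{u_j}$. It maps $z^{-\zeta_j}+z^n$ to a function that is negative near $0$, because $q_j(-\zeta_j)\le0$, and negative near infinity, because $n>u_j$. So it maps $\varphi_j$ to a nonpositive function if $\e_0$ is small.

Let $F=x_1^{-m}\prod_j\varphi_j(x_j)$, so that $F\ge c\,x_1^{-m}\phi$. By \eqref{e:prod} and $\pi_j\ge-\zeta_j$, we get $\LL F/F\le\Lambda(-m)+d\eta+Kx_1$. Since $\Lambda(-m)<\delta$, a small $\eta$ gives
\begin{equation}\label{e:F}
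(\LL-\delta)F\le-cF+Kx_1\prod_j\varphi_j(x_j).
\end{equation}
Indeed, $Kx_1F$ is absorbed by the negative term when $x_1$ is small, and $x_1^{-m}$ is bounded otherwise.

(iii) Let $n'=n+N(m+1)$, $\Omega=\prod_j(x_j^{-\zeta_j}+x_j^{n'})$ and $\Psi=x_1\Omega$. For some $n''$ we have
\begin{equation}\label{e:Om}
c(1+|y|)^{N(m+1)}\prod_j\varphi_j(x_j)\le\Omega\le K(1+|y|)^{n''}\phi.
\end{equation}
For $\Psi$ we have $\pi_1=1$ and $\pi_j\ge-\alpha_j$, and \eqref{e:prod} gives $\LL\Psi/\Psi\le K-\widehat ax_1-c|y|$. Thus $(\LL-\delta+1)\Psi$ is positive only on a bounded set, and so $(\LL-\delta)\Psi\le-\Psi+K\Phi$.

Choose $\e$ with $\e N<1$ and $\e n''\le1/2$. On $\{|y|\le\lambda^{-\e}\}$, using $1\le x_1^{-m}+x_1$, we get
$$\lambda\partial_1\Psi=\lambda\Omega\le K\lambda^{1/2}\phi\le K\lambda^{1/2}(F+\Psi).$$

\smallskip\noindent\emph{Step 2: the time spent at low density.}
Let $\mathcal M=\LL+C\partial_1-\delta$ with $C\in[0,\lambda]$. Since $\partial_1F\le0$, Step 1 shows that on $\{|y|\le\lambda^{-\e}\}$
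\begin{gather*}
\mathcal MF\le-cF+K\Psi,\qquad \mathcal M\Phi\le-c\Phi+K\lambda^\nu F,\\
\mathcal M\Psi\le-\Psi+K\Phi+K\lambda^{1/2}(F+\Psi).
\end{gather*}
Let $W=F+K_1\Psi+K_2\Phi$. Choose first $K_1$ large, then $K_2$ large, and then $\lambda$ small. This gives $\mathcal MW\le-cF$ on this set.

We check that harvesting does not increase $W$ up to time $\tau$. If $m=0$, then $W$ is increasing in $x_1$. If $m>0$, then \eqref{e:Om} gives $|\partial_1F|\le K\Omega=K\partial_1\Psi$ on $\{x_1\ge\ell(y)\}$. So $\partial_1W\ge0$ there, provided $K_1$ was taken large enough. For small $\lambda$ we have $\lambda\le\ell(y(t))$ up to time $\tau$. A prudent strategy therefore harvests only within $\{x_1\ge\ell(y)\}$ up to that time, and in particular $X_1$ stays positive.

Since $W\ge0$ and $W(x)\le K$, It\^o's formula and localization give
\begin{equation}\label{e:occ}
\E\int_0^\tau e^{-\delta t}F(X(t))\,dt\le K.
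\end{equation}

\smallskip\noindent\emph{Step 3: the wild lineage.}
Write $X_1=X^w+S$. Both parts have the per-capita drift and noise of $X_1$, and they lose the same fraction at each harvest. The wild part $X^w$ starts from $x_1$, while $S$ starts from $0$ and receives all the seeding. Let $\rho=S/X_1$, with $\rho=0$ when $X_1=0$.

Let $X^0$ be the system without seeding in which the same fractions are harvested at the same times. Applying Lemma \ref{l:comp} between harvests gives $X^0_1\le X_1$ and $X^0_j\ge X_j$. The processes $X^w$ and $X_1^0$ vanish at the same time. Before that time,
$$\log\frac{X^w}{X^0_1}+\sum_j\alpha_j\log\frac{X^0_j}{X_j}$$
is continuous, starts from $0$, and has derivative $-\widehat a(X_1-X_1^0)\le0$. Hence $X^w\le X_1^0$. The wild harvest is thus at most the harvest of $X^0$, so
\begin{equation}\label{e:wild}
f\,\E\int_{[0,\infty)} e^{-\delta t}(1-\rho(t-))\,dY(t)\le V_0(x).
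\end{equation}

\smallskip\noindent\emph{Step 4: the seeded lineage.}
The function $(\LL-\delta)x_1$ is positive only on a bounded set, so it is at most $K\Phi$. By \eqref{e:Phi} there is $K_3$ with $(\LL-\delta)(x_1+K_3\Phi)\le K\lambda\Xi$. Consider
$$\Theta=S\,(1+K_3\Xi(X))=\rho\,(X_1+K_3\Phi(X)).$$
Between harvests its drift is
$$\rho\,\LL(x_1+K_3\Phi)+C(1+K_3\Xi+K_3S\,\partial_1\Xi)\le\delta\Theta+\lambda+K\lambda\Xi,$$
because $\partial_1\Xi\le0$. A harvest $\Delta Y$ lowers $\Theta$ by at least $\rho(t-)\Delta Y$, because $\Phi$ increases in $x_1$. Since $\Theta\ge0$ and $\Theta(0-)=0$, It\^o's formula with \eqref{e:Phi} and \eqref{e:occ} gives
$$\E\int_{[0,\tau]}e^{-\delta t}\rho(t-)\,dY\le\frac\lambda\delta+K\lambda^\nu\,\E\int_0^\tau e^{-\delta t}F(X(t))\,dt\le K\lambda^\nu.$$
Finally, $|X(\tau)|\ge\lambda^{-\e}$ on $\{\tau<\infty\}$. Using \eqref{e:mom} with $k=1+1/\e$, we get $\E\int_{(\tau,\infty)}e^{-\delta t}dY\le K\lambda$.

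Adding these two bounds to \eqref{e:wild} gives $J\le V_0(x)+K\lambda^\nu$. Lemma \ref{l:red} completes the proof.
\end{proof}

\section{The lower bound}

\begin{prop}\label{p:low}
Suppose $\theta_+<1$ and let $\eta>0$. For all small $\lambda$,
$$V_\lambda(x)-V_0(x)\ge\max\{c\lambda,\ \lambda^{\kappa+\eta}\}.$$
If $x_1=0$, then $V_\lambda(x)\ge\lambda^{\theta_++\eta}$ for all small $\lambda$.
\end{prop}

\begin{proof}
Let $X$ correspond to any admissible strategy without seeding. We improve this strategy by an amount that does not depend on it.

Fix a time $T\ge0$ and a level $z\in[\lambda,1]$, and let $A=\{X_1(T)\le z\}$. On $A$, seed at rate $\lambda$ during $[T+1,T+2]$ and keep the harvesting unchanged. Call the new process $\wt X$, and put $s=T+2$. Let $B$ be the event that $|w_i(T+t)-w_i(T)|\le1$ for all $i$ and all $t\in[0,2]$. It is independent of $\F_T$, and $\PP(B)>0$ does not depend on $T$.

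By \eqref{e:X1} and \eqref{e:Xj}, on $A\cap B$ we have $\wt X_1\le Kz$ and $\wt X_j\le K$ throughout $[T+1,s]$. Together with Lemma \ref{l:comp}, this shows that on $A\cap B$
\begin{equation}\label{e:start}
\wt X_1(s)\le K_0z,\qquad \wt X_j(s)\le K_0,\qquad D(s)\ge\lambda/K_0,
\end{equation}
where $K_0\ge1$ depends only on the coefficients. On $A\cap B$ we collect the surplus at a stopping time $\varsigma\ge s$. The performance then increases by at least
\begin{equation}\label{e:gain}
f\,\E\big[e^{-\delta\varsigma}D(\varsigma);A\cap B\big]-g\lambda e^{-\delta T}\PP(A).
\end{equation}

\smallskip\noindent\emph{The linear bound.}
Apply Lemma \ref{l:marg} with $y=K_0\mathbf 1$ and with $m_0$ so large that $fe^{-2\delta}\PP(B)m_0\ge2gK_0$. Take $T=1$, $z=\min\{1,\ell(y)/K_0\}$ and $\varsigma=s+t_0(y)$. For $\lambda\le z$, the quantity \eqref{e:gain} is at least $g\lambda e^{-\delta}\PP(A)$. By \eqref{e:noseed}, $\PP(A)\ge\PP(Kx_1G(1)\le z)>0$.

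\smallskip\noindent\emph{The fractional bound.}
Take $z=\lambda$ and fix $\eta'\in(0,1-\theta_+)$. If $x_1=0$, take $T=0$, so that $\PP(A)=1$. Otherwise let $T$ be the time $T_-$ of Lemma \ref{l:ld} for $R=Kx_1/\lambda$, with $K$ as in \eqref{e:noseed}. Then
$$e^{-\delta T}\PP(A)\ge c\lambda^{-\theta_-+\eta'}.$$
Let $T_+$ be given by Lemma \ref{l:ld} for $R=1/\lambda$, and set
$$\varsigma=(s+T_+)\wedge\inf\{t\ge s:\wt X_1(t)\ge1/T_+\}.$$
Then $\int_s^\varsigma\wt X_1\le1$. On $A\cap B$, Lemma \ref{l:comp} and \eqref{e:X1}, \eqref{e:Pi}, \eqref{e:start} give
$$D(\varsigma)\ge c\lambda\wt\Pi(s,\varsigma),\qquad \wt X_1(\varsigma)\le K_0\lambda\wt\Pi(s,\varsigma),\qquad \wt\Pi(s,\varsigma)\ge c\,G_{\mathbf 1}(s,\varsigma).$$

Consider the event $\{G_{\mathbf 1}(s,s+T_+)\ge1/\lambda\}$, which is independent of $\F_s$. On its intersection with $A\cap B$ there are two cases. If $\wt X_1(\varsigma)\ge1/T_+$, the first two inequalities give $D(\varsigma)\ge c/T_+$. Otherwise $\varsigma=s+T_+$, and the first and third give $D(\varsigma)\ge c\ge c/T_+$. Therefore \eqref{e:gain} is at least
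$$e^{-\delta T}\PP(A)\left(\frac{c\,\lambda^{\theta_++\eta'}}{\log(1/\lambda)}-g\lambda\right).$$
Since $\theta_++\eta'<1$, the last term is negligible. Take $\eta'<\eta/3$, and then take the supremum over the original strategy.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Clearly $V_\lambda\ge V_0$. Part (a) is Proposition \ref{p:up} with $p=1$ and $m=0$.

For (b), let $\nu\in(0,1]$ with $\nu<\kappa$. Proposition \ref{p:up} with $p=\nu\theta_+/\kappa$ and $m=-\nu\theta_-/\kappa$ gives the upper bound $K\lambda^\nu$. If $\kappa>1$ we may take $\nu=1$. The matching lower bounds are in Proposition \ref{p:low}.

For (c), an absent species cannot be harvested without seeding, so $V_0(x)=0$. Use Proposition \ref{p:up} with $m=0$ and $p\uparrow\theta_+$, together with Proposition \ref{p:low}.
\end{proof}

\section{Exact asymptotics for one species}

\begin{proof}[Proof of Theorem \ref{t:one}]
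The equivalence of \eqref{e:crit} and $\kappa\le1$ follows from the formula for $\kappa$. The case $b\le\delta$ is trivial, and the case $b>\delta$, $\kappa>1$ of the first claim follows from Theorem \ref{t:main}(b). It remains to prove the asymptotic formulas. Let $b>\delta$ and write $\theta=\theta_+$, $\vartheta=\theta_-$.

\smallskip\noindent\emph{Step 1: an increasing solution.}
Let $Z$ be such that $\beta/Z$ has the Gamma distribution with shape $\kappa$ and scale $1$. This is the law of the perpetuity in \cite{Du}. Put
$$v_\lambda(x)=\E(x+\lambda Z)^\theta=\frac1{\Gamma(\kappa)}\int_0^\infty(xt+\beta\lambda)^\theta\,t^{-\vartheta-1}e^{-t}\,dt.$$
Apply the operator $\frac12\sigma^2x^2\partial^2+(\lambda+bx)\partial-\delta$ to the integrand. The result is
$$-\lambda\theta\,\frac{\partial}{\partial t}\big[(xt+\beta\lambda)^{\theta-1}t^{-\vartheta}e^{-t}\big],$$
whose integral is zero. So the operator annihilates $v_\lambda$. The function $v_\lambda$ is concave, with $0<v_\lambda'\le\theta x^{\theta-1}$ and $e_\lambda:=xv_\lambda'/v_\lambda\in(0,\theta]$. As $\lambda\to0$ it converges to $x^\theta$ in $C^1_{\rm loc}(0,\infty)$.

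The product $\psi_\lambda=v_\lambda h$ solves $(\LL+\lambda\partial-\delta)\psi_\lambda=0$ if $k=h'/h$ satisfies
$$\tfrac12\sigma^2x^2(k'+k^2)+\big(\lambda+x(b-ax+\sigma^2e_\lambda)\big)k=axe_\lambda.$$
Start from $h(\e)=1$ and $h'(\e)=0$. We have $k'>0$ when $k=0$, and $k'<0$ when $k=2a/b$ and $x\le x_0:=b/(2a)$. So $k\ge0$ everywhere, and $k\le2a/b$ on $[\e,x_0]$. Letting $\e\to0$ along a subsequence gives a solution on $(0,\infty)$ with $h(0+)=1$ and the same bounds. Hence, uniformly in $\lambda$,
\begin{equation}\label{e:psi}
\psi_\lambda=v_\lambda(1+O(x)),\qquad \psi_\lambda'=v_\lambda'(1+O(x))+O(1)\quad\text{on }(0,x_0].
\end{equation}
Also $\psi_\lambda'\ge v_\lambda'>0$. By the differential equation, $\psi_\lambda'$ is bounded on compact subsets of $(0,\infty)$, uniformly in $\lambda$.

\smallskip\noindent\emph{Step 2: a Wronskian identity.}
Kummer's equation shows that $(\LL-\delta)\psi_0=0$. With $\mathfrak m=\beta/(x^2\mathfrak s)$ we get
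$$\Big(\frac{\psi_\lambda'\psi_0-\psi_\lambda\psi_0'}{\mathfrak s}\Big)'=-\lambda\psi_\lambda'\psi_0\mathfrak m.$$
For fixed $\lambda$, the expression in parentheses is $O(x^{-\vartheta})$ at $0$. Therefore
\begin{equation}\label{e:wr}
\Big(\frac{\psi_\lambda}{\psi_0}\Big)'=-\omega_\lambda\,\frac{\mathfrak s}{\psi_0^2},\qquad \omega_\lambda(x):=\lambda\int_0^x\psi_\lambda'\psi_0\mathfrak m\,dz.
\end{equation}
Now $\psi_0\mathfrak m=\beta z^{-1-\vartheta}(1+O(z))$ and $v_\lambda'(z)=\lambda^{\theta-1}v_1'(z/\lambda)$. By \eqref{e:psi}, locally uniformly in $x>0$,
$$\omega_\lambda(x)=\beta\lambda^\kappa\int_0^{1/\lambda}v_1'(z)z^{-1-\vartheta}\,dz+O(\lambda).$$
Since $v_1'(z)\sim\theta z^{\theta-1}$ at infinity, $\omega_\lambda(x)\to0$ for every $\kappa$, and $\omega_\lambda(x)\sim\theta\beta\lambda\log(1/\lambda)$ if $\kappa=1$. If $\kappa<1$, the Beta integral gives
$$\int_0^\infty v_1'(z)z^{-1-\vartheta}\,dz=\frac{\theta\,\Gamma(-\vartheta)\Gamma(1-\kappa)}{\Gamma(1-\theta)}\,\E Z^{\kappa-1},\qquad \E Z^{\kappa-1}=\frac{\beta^{\kappa-1}}{\Gamma(\kappa)}.$$
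So $\omega_\lambda(x)\sim\omega(\lambda)$ whenever $\kappa\le1$.

Let $c_\lambda=\psi_\lambda(L)/\psi_0(L)$. By \eqref{e:wr}, $\psi_\lambda(z)/\psi_0(z)=c_\lambda+o(1)$ for each $z>0$. Taking $z$ small and using \eqref{e:psi} shows that $c_\lambda\to1$. Thus $\psi_\lambda\to\psi_0$ in $C^1_{\rm loc}(0,\infty)$. If $\kappa\le1$ then, in the same topology,
\begin{equation}\label{e:exp}
\psi_\lambda/c_\lambda=\psi_0+\omega\chi+o(\omega),\qquad \chi(x):=\psi_0(x)\int_x^L\frac{\mathfrak s}{\psi_0^2}\,dz.
\end{equation}

\smallskip\noindent\emph{Step 3: verification.}
Let $\lambda\ge0$. Differentiating the equation for $\psi_\lambda$ shows that, at a zero of $\psi_\lambda''$, the sign of $\psi_\lambda'''$ is that of $x-x_\delta$, where $x_\delta=(b-\delta)/(2a)$. Since $\psi_0'$ tends to infinity at both ends, it follows that $\psi_0'$ decreases on $(0,L]$ and increases on $[L,\infty)$.

For small $\lambda$, the function $\psi_\lambda'\ge v_\lambda'$ is uniformly large near $0$. So its minimum over $(0,2L]$ is attained at a point $L_\lambda\to L$, and $L_\lambda\ge x_\delta$. Define $W_\lambda=f\psi_\lambda/\psi_\lambda'(L_\lambda)$ on $[0,L_\lambda]$, and extend it linearly with slope $f$. Then $W_\lambda$ is continuous on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $W_\lambda'\ge f$. The function $(\LL+\lambda\partial-\delta)W_\lambda$ vanishes on $(0,L_\lambda]$. It is nonpositive beyond $L_\lambda$, because $x(b-\delta-ax)$ decreases there.

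By Lemmas \ref{l:comp} and \ref{l:red}, $V_\lambda$ is at most the supremum of $f\,\E\int e^{-\delta t}dY$ over discrete strategies with $C\equiv\lambda$. For these strategies $X_1>0$ between harvests, so It\^o's formula bounds the revenue by $W_\lambda$. Taking $C\equiv\lambda$ and reflecting at $L_\lambda$ gives revenue exactly $W_\lambda$. Hence
\begin{equation}\label{e:sand}
W_\lambda-g\lambda/\delta\le V_\lambda\le W_\lambda.
\end{equation}

\smallskip\noindent\emph{Step 4: conclusion.}
We have $\psi_\lambda(0)=\lambda^\theta\E Z^\theta=(\beta\lambda)^\theta\Gamma(-\vartheta)/\Gamma(\kappa)$ and $\psi_\lambda'(L_\lambda)\to\psi_0'(L)$. Since $\theta<1$, \eqref{e:sand} gives the formula for $V_\lambda(0)$.

Now let $\kappa\le1$, so that $\lambda=o(\omega)$. By \eqref{e:exp} and the minimizing properties of $L$ and $L_\lambda$,
$$\psi_\lambda'(L_\lambda)/c_\lambda=\psi_0'(L)+\omega\chi'(L)+o(\omega),\qquad \chi'(L)=-\mathfrak s(L)/\psi_0(L).$$
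Dividing \eqref{e:exp} by this shows that, for $0<x\le L$, the difference $f\psi_\lambda(x)/\psi_\lambda'(L_\lambda)-V_0(x)$ is asymptotic to the right side of \eqref{e:exact}. With \eqref{e:sand}, this proves \eqref{e:exact} for $x<L$.

For $x\ge L$, note that $\psi_0'$ is monotone between $L$ and $L_\lambda$. So \eqref{e:exp} gives $0\le\psi_\lambda'-\psi_\lambda'(L_\lambda)\le K\omega$ on that interval, whose length tends to $0$. Therefore
$$W_\lambda(x)=f\psi_\lambda(L)/\psi_\lambda'(L_\lambda)+f(x-L)+o(\omega).$$
Since $V_0(x)=V_0(L)+f(x-L)$, this proves \eqref{e:exact} for $x\ge L$ as well.
\end{proof}

\end{document}
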